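\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[body={16.4cm,21cm}]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbf{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}

\begin{document}
\title{Sharp worst-case bounds for a three-term Polak-Ribi\`ere-Polyak method in vector optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the worst-case iteration count of the three-term Polak-Ribi\`ere-Polyak method of Lin and Du. Suppose that the Jacobian is globally $L$-Lipschitz and that the initial level set lies in a ball of radius $M$. Put $K=LM/\eps$, where $\eps$ is the tolerance for Pareto criticality. The worst case is taken over problems of every dimension and over all generalized Wolfe steps with fixed parameters. With three objectives, it is $\Theta(K^4/\ln K)$ in general and $\Theta(K^3/\ln K)$ on convex problems. The two-term method with sufficient descent needs only $O(K^3)$ and $O(K^2)$ iterations, so the third term costs at least a factor of order $K/\ln K$. The slowest convex examples necessarily have a large Jacobian. If the Jacobian is bounded by $LM$ on the level set, the convex worst case is $K^2$ up to a factor $\ln^2K$. This still exceeds the bound $O(K)$, which holds both for steepest descent and for the three-term method on a single convex objective.
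\end{abstract}

\section{Introduction}
A conjugate gradient (CG) method minimizes a smooth function $F:\R^n\to\R$ by the recurrence
$$x^{k+1}=x^k+\alpha_kd^k,\qquad d^k=-\nabla F(x^k)+\beta_kd^{k-1}.$$
With the Polak-Ribi\`ere-Polyak (PRP) choice of $\beta_k$, it can cycle on a nonconvex function \cite{Pow}. Gilbert and Nocedal \cite{Gil} recovered convergence by truncating $\beta_k$ at zero and requiring sufficient descent. Three-term methods such as \cite{Zha} build sufficient descent into the direction.

In vector optimization, $F$ is replaced by a map $\Phi:\R^n\to\R^m$, and $-\nabla F$ by the steepest descent direction $\vartheta$ of \cite{Dru}. Lucambio P\'erez and Prudente \cite{Luc} carried the truncated method, PRP+, over to this setting. Lin and Du \cite{Lin} added a third term that guarantees sufficient descent. For the resulting Algorithm TT-PRP, they obtained $\liminf_k\|\vartheta(x^k)\|=0$ under a generalized Wolfe line search. In their experiments it outperforms PRP+ and steepest descent, but their theorem gives no rate.

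On the other hand, rates are known for several related methods. Multiobjective steepest descent has the same rates as its scalar counterpart \cite{Fli}, and the oracle lower bound for smooth nonconvex multiobjective problems has order $\eps^{-2}$ \cite{Sam}. Complexity bounds for CG methods have been obtained by controlling the length of the direction, through restarts in the scalar case \cite{Cha} and through regularized parameters in the multiobjective case \cite{Liu}. The latter work gives $O(\eps^{-2})$.

Two works are closest to ours. Das Gupta et al.\ \cite{Das} use convex interpolation to study scalar PRP with exact line search on strongly convex functions, and find examples on which it does no better than gradient descent. Lucambio P\'erez and Prudente \cite{Luc2} show that the vector Fletcher-Reeves and Dai-Yuan methods can fail under the standard Wolfe conditions. We know of no earlier iteration bound for TT-PRP.

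Motivated by this, we ask how far the theorem of \cite{Lin} can be strengthened. Assume that $J\Phi$ is globally $L$-Lipschitz and that the initial level set lies in a ball of radius $M$. Let $K=LM/\eps$ and fix the line search parameters. We prove the following bounds on the number of iterations needed to reach $\|\vartheta(x^k)\|<\eps$, in the worst case over problems, dimensions and admissible step sizes.
\begin{center}
\begin{tabular}{lccc}
\toprule
 & steepest descent & PRP+ with sufficient descent & TT-PRP\\
\midrule
general & $O(K^2)$ & $O(K^3)$ & $\Theta(K^4/\ln K)$\\
convex & $O(K)$ & $O(K^2)$ & $\Theta(K^3/\ln K)$\\
\bottomrule
\end{tabular}
\end{center}
The first column is standard and is included for comparison. The main contributions are the following.
\begin{itemize}
\item The bounds for TT-PRP match, including the logarithm. The examples have $O(\ln K)$ variables and three objectives, and they exist for all line search parameters $0<\rho<\sigma<1$, $\mu\ge0$. Two objectives suffice if $\rho\le1/2<\sigma$.
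\item The third term is responsible for a polynomial loss. For $\mu=0$, PRP+ has sufficient descent automatically, so the last two columns compare the two methods under the same line search.
\item On convex problems the loss is a vector phenomenon. With one objective, TT-PRP needs $O(K)$ iterations. With three objectives and $\|J\Phi\|\le\gamma$ on the level set, where $\gamma\ge LM$, the worst case is $\min\{K\gamma/\eps,K^3\}$ up to a factor $\ln^2K$.
\end{itemize}

Sect.~2 collects notation and known tools, and Sect.~3 proves the upper bounds. In Sect.~4 we prescribe a slow run of the algorithm, and in Sect.~5 we find objectives that produce it. The last section lists what remains open.

\section{Preliminaries}
Let $E\subset\R^m$ be a closed, convex and pointed cone with nonempty interior, and write $y\preceq_Ez$ if $z-y\in E$. Let $V$ be a compact set of unit vectors that generates the dual cone. For a continuously differentiable $\Phi:\R^n\to\R^m$ and $v\in V$, put $\Phi_v:=\ip{v}{\Phi}$ and
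$$\lambda(x,d):=\max_{v\in V}\ip{\nabla\Phi_v(x)}{d},\qquad
\vartheta(x):=\arg\min_d\Big\{\lambda(x,d)+\frac{\|d\|^2}2\Big\}.$$
The function $\lambda(x,\cdot)$ is sublinear, and $x$ is Pareto critical iff $\vartheta(x)=0$.

\begin{lemma}[\cite{Dru}]\label{L-sd}
The vector $-\vartheta(x)$ is the element of least norm in $\mathrm{co}\{\nabla\Phi_v(x):v\in V\}$. Moreover, $\lambda(x,\vartheta(x))=-\|\vartheta(x)\|^2$ and $\lambda(x,d)\ge-\ip{\vartheta(x)}{d}$ for all $d$.
\end{lemma}

\begin{lemma}[{\cite[Theorem 4]{Tay}}]\label{L-int}
Let finitely many triples $(x^k,g^k,f^k)\in\R^n\times\R^n\times\R$ be given. There is a convex function $f$ with $L$-Lipschitz gradient such that $f(x^k)=f^k$ and $\nabla f(x^k)=g^k$ for all $k$ iff
$$f^j-f^k-\ip{g^k}{x^j-x^k}\ge\frac1{2L}\|g^j-g^k\|^2\qquad\text{for all }j,k.$$
\end{lemma}

Fix $0<\rho<\sigma<1$, $\mu\ge0$ and $\xi\in E$ with $0<\ip{\xi}{v}\le1$ on $V$. Put $\xi_0:=\min_{v\in V}\ip{\xi}{v}$ and $\vartheta^k:=\vartheta(x^k)$.

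\medskip\noindent{\bf Algorithm TT-PRP} \cite{Lin}. Start with $d^0:=\vartheta^0$. While $\vartheta^k\ne0$, set $x^{k+1}:=x^k+\alpha_kd^k$, where $\alpha_k>0$ is any step size satisfying the generalized Wolfe conditions
\begin{gather}
\Phi(x^{k+1})\preceq_E\Phi(x^k)+\rho\alpha_k\lambda(x^k,d^k)\xi,\label{W1}\\
\sigma\lambda(x^k,d^k)\le\lambda(x^{k+1},d^k)\le-\mu\lambda(x^k,d^k).\label{W2}
\end{gather}
For $k\ge1$, the direction is given by
\begin{equation}\label{dir}
\begin{aligned}
d^k&:=\vartheta^k+\beta_kd^{k-1}+\beta_k\frac{|\lambda(x^k,d^{k-1})|}{\|\vartheta^k\|^2}\vartheta^k,\\
\beta_k&:=\max\Big\{0,\frac{\lambda(x^{k-1},\vartheta^k)-\lambda(x^k,\vartheta^k)}{\|\vartheta^{k-1}\|^2}\Big\}.
\end{aligned}
\end{equation}

Omitting the third term gives PRP+, and taking $d^k=\vartheta^k$ gives steepest descent. We use the line search \eqref{W1}--\eqref{W2} for all three methods. By sublinearity, TT-PRP satisfies the sufficient descent condition
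\begin{equation}\label{suff}
\lambda(x^k,d^k)\le-h\|\vartheta^k\|^2
\end{equation}
with $h=1$, as shown in \cite{Lin}. So does steepest descent. For PRP+ we assume \eqref{suff} with a fixed $h\in(0,1]$.

\begin{remark}
If $\mu=0$, then $\lambda(x^k,d^{k-1})\le0$, and sublinearity gives \eqref{suff} with $h=1$ for PRP+ as well. Such steps exist under the hypotheses below \cite[Proposition 2.3]{Luc2}. This does not conflict with \cite[Example 3.1]{Lin}. The step used there is described as exact, but it gives $\lambda(x^1,d^0)\approx0.5$.
\end{remark}

We use the following hypotheses. The first three are those of \cite{Lin}, with the Lipschitz condition imposed on the whole space.
\begin{itemize}
\item[$(H_1)$] $V$ is finite.
\item[$(H_2)$] $\|x\|\le M$ on $\Delta:=\{x:\Phi(x)\preceq_E\Phi(x^0)\}$.
\item[$(H_3)$] $J\Phi$ is $L$-Lipschitz on $\R^n$.
\item[$(H_4)$] Every $\Phi_v$, $v\in V$, is convex, and $\|J\Phi\|\le\gamma$ on $\Delta$.
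\end{itemize}

\begin{definition}
An \emph{$\eps$-run of length $N$} is a sequence $x^0,\dots,x^N$ generated by the method with $\|\vartheta^k\|\ge\eps$ for $0\le k\le N$. We put $K:=LM/\eps$ and $\Gamma:=\gamma/\eps$.
\end{definition}

Replacing $\Phi(x)$ by $a\Phi(bx)$, with $a,b>0$, maps runs to runs. It changes $(L,M,\eps,\gamma)$ into $(ab^2L,M/b,ab\eps,ab\gamma)$ and therefore preserves $K$ and $\Gamma$. To measure progress we use the merit function studied in \cite{Tan},
$$\Psi(x):=\sup_y\min_{v\in V}\big(\Phi_v(x)-\Phi_v(y)\big)\ge0.$$

\begin{lemma}\label{L-merit}
Under $(H_1)$--$(H_3)$, every $x\in\Delta$ satisfies $\|\vartheta(x)\|\le2LM$ and $\Psi(x)\le6LM^2$. If $(H_4)$ also holds, then $\Psi(x)\le2M\|\vartheta(x)\|$.
\end{lemma}
\begin{proof}
By $(H_3)$ and Lemma \ref{L-sd}, no $\Phi_v$ increases from $x$ to $x+\vartheta(x)/L$. Hence this point lies in $\Delta$, which gives the first bound. The supremum defining $\Psi(x)$ can be restricted to $y\in\Delta$. Write $\vartheta(x)=-J\Phi(x)^Tw$ with $w\in\mathrm{co}(V)$. Then
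$$\min_v(\Phi_v(x)-\Phi_v(y))\le\ip{w}{\Phi(x)-\Phi(y)}\le\|\vartheta(x)\|\|x-y\|+\tfrac L2\|x-y\|^2,$$
and the last term can be dropped under $(H_4)$. Now use $\|x-y\|\le2M$.
\end{proof}

\section{Upper bounds}
Assume $(H_1)$--$(H_3)$ and $K\ge2$, and consider an $\eps$-run of length $N\ge1$. By scaling, let $L=M=1$ and $\eps=1/K$. In this section, sums run over $0\le k<N$, and $C$ denotes constants that depend only on $\rho,\sigma,\mu,\xi_0,h$. Set
$$(Q,\eps_k):=\begin{cases}(K,\ \max\{\eps,\Psi(x^k)/2\})&\text{if $(H_4)$ holds},\\ (K^2,\ \eps)&\text{otherwise}.\end{cases}$$
The sequence $\eps_k$ is nonincreasing, and $\eps\le\eps_k\le\|\vartheta^k\|\le2$. Lemma \ref{L-merit} and the identity $\int_0^\infty\max\{\eps,t/2\}^{-2}dt=4K$ give
\begin{equation}\label{budget}
\sum\frac{\Psi(x^k)-\Psi(x^{k+1})}{\eps_k^2}\le6Q.
\end{equation}
With $\varrho^k:=d^k/\|d^k\|$, define
\begin{gather*}
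r_k:=\frac{\|d^k\|}{\|\vartheta^k\|},\qquad a_k:=\frac{|\lambda(x^k,\varrho^k)|}{\eps_k},\qquad b_k:=\frac{\|x^{k+1}-x^k\|}{\eps_k},\\
y_k:=\max_{v\in V}\frac{\|\nabla\Phi_v(x^{k+1})-\nabla\Phi_v(x^k)\|}{\eps_k}.
\end{gather*}

\begin{lemma}\label{L-basic}
Whenever \eqref{W1}, \eqref{W2} and \eqref{suff} hold, we have
$$r_k\ge h,\qquad a_k\ge h/r_k,\qquad(1-\sigma)a_k\le y_k\le b_k,\qquad\sum a_k^2+\sum a_kb_k\le CQ.$$
\end{lemma}
\begin{proof}
The first two bounds follow from $h\|\vartheta^k\|^2\le|\lambda(x^k,d^k)|\le\|\vartheta^k\|\|d^k\|$. By \eqref{W2} and $(H_3)$,
$$(1-\sigma)\eps_ka_k\le\lambda(x^{k+1},\varrho^k)-\lambda(x^k,\varrho^k)\le\eps_ky_k\le\eps_kb_k.$$
By \eqref{W1}, step $k$ decreases every $\Phi_v$, and hence $\Psi$, by at least $\rho\xi_0\eps_k^2a_kb_k$. It remains to apply \eqref{budget}.
\end{proof}

Let $\kappa_k:=|\lambda(x^{k+1},\varrho^k)|/\|\vartheta^{k+1}\|$ for TT-PRP and $\kappa_k:=0$ for PRP+. Put
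$$W:=\sum\Big(\frac1{r_k}+\ln(1+\kappa_k)\Big),\qquad C_0:=1+\frac1{h(1-\sigma)},\qquad\psi(t):=t-1-\ln t\ge0.$$
Since $r_0=1$, we have $W\ge1$. The next lemma quantifies the argument of \cite{Gil,Hag,Lin}, according to which long directions turn slowly and short steps shorten the direction.

\begin{lemma}\label{L-W}
For TT-PRP and PRP+,
\begin{gather}
r_{k+1}\le C_0r_ky_k(1+\kappa_k),\qquad\sum\ln(C_0y_k)\ge\ln h-W,\label{rec}\\
N+\sum\psi(C_0b_k)\le CKW.\label{count}
\end{gather}
\end{lemma}
\begin{proof}
Write $d^{k+1}=t\varrho^k+z$, where $t=\beta_{k+1}\|d^k\|$ and $\|z\|=\|\vartheta^{k+1}\|+t\kappa_k$. By \eqref{dir}, $\beta_{k+1}\le y_k\|\vartheta^{k+1}\|/\|\vartheta^k\|$, and so $r_{k+1}\le1+r_ky_k(1+\kappa_k)$. Since $r_ky_k\ge h(1-\sigma)$, the first part of \eqref{rec} follows. Summing its logarithm and using $r_N\ge h$ gives the second part.

As $|\|d^{k+1}\|-t|\le\|z\|$, we have $\|\varrho^{k+1}-\varrho^k\|\le2\|z\|/\max\{\|d^{k+1}\|,t\}$. The left side is also at most $2$. Hence
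$$\|\varrho^{k+1}-\varrho^k\|\le\frac2{r_{k+1}}+2\min\{1,\kappa_k\}\le\frac2{r_{k+1}}+3\ln(1+\kappa_k).$$
We now bound the length of the path by its total curvature, as in \cite{Chak}. Summation by parts and $\|x^k\|\le1$ give
$$\sum\|x^{k+1}-x^k\|=\sum\ip{\varrho^k}{x^{k+1}-x^k}\le2+\sum_{k=0}^{N-2}\|\varrho^{k+1}-\varrho^k\|\le3W.$$
Thus $\sum b_k\le3KW$. The left side of \eqref{count} equals $C_0\sum b_k-\sum\ln(C_0b_k)$, so \eqref{count} follows from \eqref{rec} and $b_k\ge y_k$.
\end{proof}

\begin{theorem}\label{T-up}
Assume $(H_1)$--$(H_3)$ and $K\ge2$. Let $Q=K$ if $(H_4)$ holds and $Q=K^2$ otherwise. The length $N$ of an $\eps$-run satisfies
\begin{enumerate}
\item[\rm(i)] $N\le CQ$ for steepest descent;
\item[\rm(ii)] $N\le CQK$ for PRP+ under \eqref{suff};
\item[\rm(iii)] $N\le CQK^2/\ln K$ for TT-PRP;
\item[\rm(iv)] $N\le C|V|\Gamma K$ for TT-PRP under $(H_4)$, and $N\le CK$ if in addition $m=1$.
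\end{enumerate}
Here $C$ depends only on $\rho,\sigma,\mu,\xi_0$ and $h$.
\end{theorem}
\begin{proof}
(i) Here $a_k\ge1$, and Lemma \ref{L-basic} applies.

(ii) By Lemma \ref{L-basic} and \eqref{rec},
$$\frac{C_0}ha_kb_k\ge\frac{r_{k+1}}{r_k^2}\ge\frac2{r_k}-\frac1{r_{k+1}}.$$
Summing gives $W\le CQ+1/h$, and \eqref{count} concludes the proof.

(iii) By \eqref{W2}, $\kappa_k\le\max\{\sigma,\mu\}a_k\eps_k/\eps_{k+1}$. Therefore $\ln(1+\kappa_k)\le Ca_k+\ln(\eps_k/\eps_{k+1})$, and
\begin{equation}\label{Wa}
W\le C\sum a_k+\ln(2K).
\end{equation}
Let $I:=\{k:C_0b_k\le e^{-1}K^{-1/2}\}$. On $I$ we have $\psi(C_0b_k)\ge\frac12\ln K$, so $|I|\le CKW/\ln K$ by \eqref{count}. With $Z:=QK/\ln K$, Lemma \ref{L-basic} yields
$$\sum a_k\le\Big(|I|\sum a_k^2\Big)^{1/2}+C\sqrt K\sum a_kb_k\le C\sqrt{WZ}+CZ.$$
Together with \eqref{Wa}, this gives $W\le CZ$. Now use \eqref{count}.

(iv) Since $\psi\ge0$, it follows from \eqref{rec} and \eqref{Wa} that
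$$N\le C_0\sum y_k+W\le C\sum y_k+\ln(2K).$$
Hence $N\le C\sum y_k^2+2\ln(2K)$. By Lemma \ref{L-int}, \eqref{W2} and \eqref{W1},
\begin{align*}
\tfrac12\|\nabla\Phi_v(x^{k+1})-\nabla\Phi_v(x^k)\|^2&\le\Phi_v(x^k)-\Phi_v(x^{k+1})+\alpha_k\lambda(x^{k+1},d^k)\\
&\le\Big(1+\frac\mu{\rho\xi_0}\Big)\big(\Phi_v(x^k)-\Phi_v(x^{k+1})\big).
\end{align*}
Each $\Phi_v$ decreases by at most $2\gamma=2\Gamma/K$ in total, so $\sum y_k^2\le C|V|\Gamma K$. If $m=1$, the only $\Phi_v$ differs from $\Psi$ by a constant, and \eqref{budget} gives $\sum y_k^2\le CK$.
\end{proof}

\section{A slow run of Algorithm TT-PRP}
From now on $E=\R^m_+$, $V$ is the canonical basis and $\xi=[1,\dots,1]^T$. Either $m=3$, or $m=2$ and $\rho\le1/2<\sigma$. As in \cite{Pow,Das}, we first prescribe the points, gradients and values, and find the functions afterwards.

The objectives have separate roles. The first determines $\vartheta$, and the iterates move almost along its level surfaces. The second does not affect $\vartheta$, but it inflates $\beta_k$ and thereby keeps $d^k$ very long. The third ends each line search at a slope for which the last term of \eqref{dir} turns the direction by a prescribed angle. These turns keep the run in a bounded set.

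The run follows a bounded curve that does not come back near itself for a long time.

\begin{lemma}\label{L-freq}
For every $S\ge2$, there are $p=O(\ln S)$ and $\omega_1,\dots,\omega_p\in[1/2,2]$ such that
$$\frac1p\sum_j\omega_j^2=1,\qquad\frac1p\sum_j(1-\cos\omega_jt)\ge\frac{\min\{t^2,1\}}{50}\quad\text{for }|t|\le S.$$
\end{lemma}
\begin{proof}
Draw $\omega'_1,\dots,\omega'_p$ independently and uniformly from $[1,2]$. For $t\ge1$, the expectation of $\cos\omega_j't$ is at most $|\sin(t/2)|/(t/2)<0.96$. By Hoeffding's inequality and a union bound, some choice with $p=O(\ln S)$ has $p^{-1}\sum_j\cos\omega'_jt\le0.97$ on a grid of spacing $1/200$ in $[1,S]$. This average is $2$-Lipschitz, so it is at most $0.98$ on $[1,S]$. For $0\le t\le1$ we have $1-\cos\omega'_jt\ge t^2/3$. Finally, divide the $\omega'_j$ by their root mean square, which lies in $[1,2]$.
\end{proof}

We treat $K$ and $\Gamma$ as free parameters until the proof of Theorem \ref{T-low}, with
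$$\Lambda:=\ln K,\qquad K\le\Gamma\le K^3\Lambda.$$
Take $S=K^4$ in Lemma \ref{L-freq}. In $\mathbf C^p=\R^{2p}$, define
$$X(s):=p^{-1/2}\Big(\frac{e^{\ii\omega_js}}{\ii\omega_j}\Big)_{j=1}^p,\qquad T:=X',\qquad Y:=-T'.$$
Then $\|T\|=\|Y\|=1$ and $\|X\|,\|Y'\|\le2$. Moreover,
\begin{equation}\label{curve}
\begin{aligned}
\ip{Y(t)}{T(s)}&=\frac1p\sum_j\omega_j\sin\omega_j(t-s),\\
\ip{Y(s)}{X(s)-X(t)}=1-\ip{T(s)}{T(t)}&=\frac1p\sum_j\big(1-\cos\omega_j(t-s)\big).
\end{aligned}
\end{equation}

\noindent{\bf Step 1: parameters.} Fix $A\ge3/2$ and $\eta>0$ such that
\begin{equation}\label{Aeta}
A\eta\le1/10,\qquad1+\eta<\sigma(A+1/2-\eta).
\end{equation}
For $m=2$, take $A=3/2$ and $\eta$ small. For $m=3$, take $\eta=1/(10A)$ and $A\ge2$ so large that also
\begin{equation}\label{Arho}
A-1/2>\rho(1+\eta)(A+1/2).
\end{equation}
Two more constants, $c_*\le1$ and $C_*\ge1$, are fixed in Sect.~5, and then $K$ is taken large. The constants implied by $O(\cdot)$ and $\asymp$ depend only on $\rho$ and $\sigma$, and they do not involve $c_*$ or $C_*$ until these have been fixed. All estimates, including those written with $o(\cdot)$ as $K\to\infty$, are uniform in $\Gamma$ and in the indices. Put
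\begin{gather*}
\ell:=\max\big\{1,\min\{K^2\Lambda/\Gamma,\ K/\Lambda^3\}\big\}^{1/2},\qquad H:=\frac K{\ell^2},\qquad\theta:=\frac{\Lambda\ell}K,\qquad\delta_*:=\frac1{\ell\Gamma},\\
J:=\Big\lceil\frac{4\Lambda}{\ln(1+\eta)}\Big\rceil,\qquad q:=\lceil41J\Lambda\rceil,\qquad P:=q+1+3J,\qquad N:=\Big\lfloor\frac{c_*\Gamma K}{\Lambda^2}\Big\rfloor.
\end{gather*}
The two sharp bounds use only the case $\ell=1$, $H=K$. In every case, either $\ell^2\Gamma\ge K^2\Lambda$ or $\ell^2=K/\Lambda^3$, and so $\ell^3\Gamma\ge K^2$. Consequently,
\begin{equation}\label{par}
\Lambda^3\le H\le K,\quad\frac H\Gamma\le\frac\ell K,\quad K^{-4}\le\delta_*\le\frac1{K\Lambda^3},\quad\ell^2\Gamma\le\max\{\Gamma,K^2\Lambda\}.
\end{equation}

\noindent{\bf Step 2: step lengths and angles.} Define $P$-periodic sequences $\ell_k,\chi_k,\hat\delta_k$, $k\ge1$, by the following table.
\begin{center}
\begin{tabular}{llccc}
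\toprule
type & index & $\ell_k$ & $\chi_k$ & $\hat\delta_k$\\
\midrule
growth & $1\le k\le q$ & $\ell$ & $4(k-1)$ & $\delta_*$\\
reset & $k=q+1$ & $q\ell$ & $4q$ & $\delta_*$\\
turning & $k=q+1+j$, $1\le j\le3J$ & $\theta$ & $0$ & $\max\{\delta_*,\theta(1+\eta)^{-\mathrm{dist}(j,[J+1,2J])}\}$\\
\bottomrule
\end{tabular}
\end{center}
The turning indices with $J<j\le2J$ are called \emph{central}. Let $\delta_k:=\max\{\hat\delta_k,K^{-1}(1+\eta)^{-k}\}$. Since $(1+\eta)^{-J}\le\delta_*$, we have $\delta_k=\hat\delta_k$ for $k\ge J$, $\sum_k(\delta_k-\hat\delta_k)=O(1/K)$, and
\begin{equation}\label{seq}
\frac1{1+\eta}\le\frac{\delta_{k+1}}{\delta_k}\le1+\eta,\qquad\delta_*\le\delta_k\le\theta\le\ell_k,\qquad|\chi_{k+1}-\chi_k|\le\frac{4\ell_k}\ell.
\end{equation}
Also $\chi_k=O(\Lambda^2)=o(H)$. Put $\phi:=\sum_{k=1}^P\hat\delta_k$ and $R:=\phi^{-1}\sum_{k=1}^P\ell_k$. The central indices contribute $J\theta$ to $\phi$, and the others contribute $O(\theta)$. Hence
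\begin{equation}\label{phi}
\phi\asymp\frac{\Lambda^2\ell}K=o(1),\qquad R\asymp K,\qquad H\phi\ell\asymp\Lambda^2,\qquad H\phi^2\asymp\frac{\Lambda^4}K=o(1).
\end{equation}
For noncentral $k$, let $w_k:=(H+\chi_k-2)/\Gamma$. On the central indices, let $w_k$ be the negative constant for which $\sum_{k=1}^P\hat\delta_kw_k=0$. Then $|w_k|\le2H/\Gamma\le2\ell/K\le\theta/2$. Since $\delta_k=\theta$ for central $k$,
\begin{equation}\label{wdiff}
|w_j-w_k|\le|\chi_j-\chi_k|/\Gamma+\delta_j+\delta_k\qquad\text{for all }j,k\ge1.
\end{equation}

\noindent{\bf Step 3: directions and points.} We work in $\R^n=\R^{2p}\times\R$. Starting from $s_0:=0$ and $\zeta_0:=12H\phi/\Gamma$, put
$$s_k:=s_{k-1}+\delta_k,\qquad\zeta_k:=\zeta_{k-1}-\delta_kw_k,$$
and let $u^k:=(T(s_k),\zeta_k)$ for $k\ge0$. The choice of $w_k$ gives $|\zeta_k-\zeta_0|\le(\phi+O(1/K))2H/\Gamma$. Thus
\begin{equation}\label{zeta}
9H\phi\le\Gamma\zeta_k\le15H\phi,\qquad1\le\|u^k\|\le1+o(1).
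\end{equation}
The points $x^k=(\hat x^k,z_k)$ will satisfy
\begin{equation}\label{step}
x^{k+1}=x^k+\ell_ku^k\quad(k\ge0),\qquad\text{where }\ell_0:=C_*K.
\end{equation}
For $k\ge J$, let the $j$th complex coordinate of $\hat x^k$ be
$$p^{-1/2}\big(e^{\ii\omega_j\phi}-1\big)^{-1}\sum_{a=k}^{k+P-1}\ell_ae^{\ii\omega_js_a}.$$
This agrees with \eqref{step}, because $s_{k+P}=s_k+\phi$ for $k\ge J$. All other coordinates are determined by \eqref{step} and $z_1:=0$. The sum above equals $R\phi e^{\ii\omega_js_k}(1+O(\phi))$, and the steps $1,\dots,J$ have total length $O(K\phi)$. In each period, $z_k$ increases by $O(KH\phi^2/\Gamma)=O(\Lambda^4/\Gamma)$. Therefore
\begin{equation}\label{pos}
\hat x^k=RX(s_k)+O(K\phi),\qquad\|x^k\|=O(K)\qquad(1\le k\le N).
\end{equation}

\noindent{\bf Step 4: the first two gradients.} For the moment, let $A_k\in[A-\eta,A+\eta]$ be arbitrary. For $k\ge1$, define $\tau_k>0$ and a unit vector $g_1^k$ by
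\begin{equation}\label{g1}
\tau_kg_1^k=u^{k-1}-(1+A_k\delta_k^2)u^k.
\end{equation}
Given $t_1\in[-2\phi,2\phi]$, put $t_{k+1}:=t_k+\ell_k/R$ and
$$\hat g^k:=(H+\chi_k)Y(t_k),\qquad g_2^k:=(\hat g^k,-\Gamma).$$
Both $t_k$ and $s_k$ increase by $\phi$ in each period, up to a total error $O(1/K)$. Hence
\begin{equation}\label{ts}
|t_k-t_1-s_j|<2\phi\quad\text{and}\quad|t_k-s_j|<4\phi\qquad\text{for }j\in\{k-1,k\}.
\end{equation}
By \eqref{curve}, the numbers $\ell_k\ip{\hat g^k+\hat g^{k+1}}{T(s_k)}$ are $P$-periodic for $k\ge J$. They are all positive if $t_1=2\phi$ and all negative if $t_1=-2\phi$. By continuity, we can fix $t_1$ so that
\begin{equation}\label{bal}
\sum_{a=k}^{k+P-1}\ell_a\ip{\hat g^a+\hat g^{a+1}}{T(s_a)}=0\qquad\text{for all }k\ge J.
\end{equation}
At the initial point, put $D_0:=10A/\rho$ and
$$g_1^0:=-D_0u^0,\qquad g_2^0:=g_2^1-\ell_0u^0-(5D_0K/\eta)g_1^1.$$

\begin{lemma}\label{L-geo}
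For $k\ge1$, uniformly in the choice of the $A_k$,
\begin{enumerate}
\item[\rm(i)] $\tau_k=(1+o(1))\delta_k$ and $g_1^k=(1+w_k^2)^{-1/2}(Y(s_k),w_k)+O(\delta_k)$;
\item[\rm(ii)] $\ip{g_1^k}{u^k}=-(A_k+\frac12+o(1))\delta_k$ and $\ip{g_1^k}{u^{k-1}}=-(A_k-\frac12+o(1))\delta_k$;
\item[\rm(iii)] $\ip{g_1^{k+1}-g_1^k}{u^k}\ge\delta_k/2$;
\item[\rm(iv)] $\ip{g_2^k}{u^k}\le-H\phi$ and $\ip{g_2^k}{u^{k-1}}\le-H\phi$;
\item[\rm(v)] $\ip{g_2^k}{g_1^k}\ge2-o(1)$, with value $2+o(1)$ for noncentral $k$, and $\ip{g_2^k}{g_1^{k+1}}=-2+o(1)$ for every growth index $k$.
\end{enumerate}
\end{lemma}
\begin{proof}
The last coordinate of $(u^{k-1}-u^k)/\delta_k$ is $w_k$. Its first block is $Y(s_k)+O(\delta_k)$. By \eqref{curve}, this block has squared norm $1+O(\delta_k^2)$, and its inner product with $T(s_k)$ is $-\delta_k/2+O(\delta_k^3)$. Furthermore,
$$|w_k\zeta_k|\le30\,\delta_*(H\phi\ell)H/\Gamma=O(\phi\delta_*)=o(\delta_k).$$
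It follows that $\tau_k^2/\delta_k^2=1+w_k^2+O(\delta_k^2)$, which proves (i) and the first part of (ii). For the second part, take the inner product of \eqref{g1} with $g_1^k$. Assertion (iii) follows from (ii) and \eqref{seq}, since
$$A_k+\tfrac12-(1+\eta)(A_{k+1}-\tfrac12)\ge1-2\eta-A\eta>\tfrac34.$$
By \eqref{curve} and \eqref{ts}, $|\ip{\hat g^k}{T(s_j)}|\le8H\phi$ for $j\in\{k-1,k\}$. With \eqref{zeta}, this gives (iv).

Finally, let $j\in\{k,k+1\}$. The unit vectors $(Y(t_k),0)$ and $g_1^j$ are at distance $O(\phi)$, so their inner product is $1-O(\phi^2)$. The last coordinate of $g_1^j$ is
$$(w_j-A_j\delta_j\zeta_j)(1+O(\theta^2))=w_j+O(H\phi^2/\Gamma).$$
By \eqref{phi}, $\ip{g_2^k}{g_1^j}=H+\chi_k-\Gamma w_j+o(1)$, and (v) follows from the definition of $w_j$.
\end{proof}

For $k\ge1$, define
\begin{equation}\label{beta}
\begin{gathered}
\beta_k:=\frac{1-\min_{i=1,2}\ip{g_i^{k-1}}{g_1^k}}{\|g_1^{k-1}\|^2},\qquad D_k:=(1+A_k\delta_k^2)\beta_kD_{k-1},\\
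\pi_k:=\tau_k-\frac1{\beta_kD_{k-1}}.
\end{gathered}
\end{equation}

\begin{lemma}\label{L-pi}
For $k\ge1$, we have $\beta_k>0$ and $1-\eta/2-o(1)\le\pi_k/\delta_k\le1+o(1)$.
\end{lemma}
\begin{proof}
Since $\ip{g_2^0}{g_1^1}=-5D_0K/\eta+o(K)$, we have $\beta_1D_0\ge4K/\eta$. For a growth index $k$, Lemma \ref{L-geo}(v) gives $\beta_{k+1}\ge3-o(1)\ge e$. For every $k\ge1$, Lemma \ref{L-geo}(iii) and \eqref{par} give
$$\beta_{k+1}\ge1-\ip{g_1^k}{g_1^{k+1}}=\tfrac12\|g_1^{k+1}-g_1^k\|^2\ge K^{-9}.$$
We claim that $\beta_kD_{k-1}\delta_k\ge2/\eta$. For $k\le q+1$, this follows from $\beta_kD_{k-1}\ge4Ke^{k-1}/\eta$ and $\delta_k\ge2^{-k}/K$. Each period consists of $q$ growth steps followed by at most $4J$ others, and $e^qK^{-36J}\ge K^5$. So for $k>q+1$ we have $\beta_2\cdots\beta_k\ge K^5$, and the claim follows from $\delta_k\ge K^{-4}$. The claim and Lemma \ref{L-geo}(i) give the bounds on $\pi_k$.
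\end{proof}

\noindent{\bf Step 5: the slope at the end of each step.} We arrange that $\max_i\ip{g_i^k}{u^{k-1}}=-\pi_k$.

If $m=2$, choose $A_1,A_2,\dots$ successively so that $-\ip{g_1^k}{u^{k-1}}=\pi_k$. Both sides are continuous functions of $A_1,\dots,A_k$ alone. At $A_k=3/2\pm\eta$, the left side is $(1\pm\eta+o(1))\delta_k$. Hence a solution exists by Lemma \ref{L-pi} and the intermediate value theorem.

If $m=3$, take $A_k:=A$, $g_3^0:=g_1^0$ and
$$g_3^k:=4Ag_1^k+\varpi_ku^{k-1}\qquad(k\ge1),$$
where $\varpi_k$ is determined by $\ip{g_3^k}{u^{k-1}}=-\pi_k$. Then $\varpi_k=O(\delta_k)$. Using \eqref{g1} for the second relation, we obtain
\begin{equation}\label{g3}
\begin{gathered}
\ip{g_3^k}{g_1^j}=4A+o(1)\quad(j=k,k+1),\\
\ip{g_3^k}{u^k}=-\frac{\pi_k+(4A+o(1))\tau_k}{1+A\delta_k^2}\le-4A\delta_k.
\end{gathered}
\end{equation}

\noindent{\bf Step 6: values.} Put $f_i^1:=0$ and
\begin{equation}\label{trap}
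f_i^{k+1}-f_i^k:=\tfrac12\ell_k\ip{g_i^k+g_i^{k+1}}{u^k}.
\end{equation}
We use this rule for all $k\ge1$, and also for $k=0$ when $i=2$. For $i\ne2$, let $f_i^0:=\rho D_0\ell_0\|u^0\|^2$.

\begin{lemma}\label{L-run}
If $\Phi_i(x^k)=f_i^k$ and $\nabla\Phi_i(x^k)=g_i^k$ for $1\le i\le m$ and $0\le k\le N$, then $x^0,\dots,x^N$ is a $1$-run of TT-PRP for every $\mu\ge0$. Its directions are $d^k=D_ku^k$, and its step sizes are $\alpha_k=\ell_k/D_k$.
\end{lemma}
\begin{proof}
We have $\ip{g_i^k}{g_1^k}\ge\|g_1^k\|^2$ for all $i$ and $k$. For $k\ge1$, this follows from Lemma \ref{L-geo}(v) and \eqref{g3}. For $k=0$, it follows from $\ip{g_2^0}{u^0}\le-\ell_0+o(K)$. By Lemma \ref{L-sd}, $\vartheta^k=-g_1^k$, and so $\|\vartheta^k\|\ge1$. By \eqref{g3} and $g_3^0=g_1^0$, the third objective does not change the minimum in \eqref{beta}. Thus \eqref{beta} and \eqref{dir} define the same $\beta_k$.

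Since $\delta_k=o(H\phi)$, Lemmas \ref{L-geo} and \ref{L-pi} and Step 5 give
\begin{equation}\label{slopes}
\lambda(x^k,u^k)=\ip{g_1^k}{u^k},\qquad\lambda(x^{k+1},u^k)=-\pi_{k+1}<0\qquad(k\ge0).
\end{equation}
Clearly $d^0=D_0u^0$. If $d^{k-1}=D_{k-1}u^{k-1}$, then \eqref{dir}, \eqref{beta} and \eqref{g1} yield
$$d^k=-g_1^k+\beta_kD_{k-1}(u^{k-1}-\pi_kg_1^k)=\beta_kD_{k-1}(u^{k-1}-\tau_kg_1^k)=D_ku^k.$$

It remains to check the line search. Let $k\ge1$. Since $\pi_{k+1}\le(1+\eta+o(1))\delta_k$, condition \eqref{W2} follows from \eqref{slopes}, Lemma \ref{L-geo}(ii) and \eqref{Aeta}. By \eqref{trap}, condition \eqref{W1} requires that, for each $i$, the mean of the two negative slopes $\ip{g_i^k}{u^k}$ and $\ip{g_i^{k+1}}{u^k}$ be at most $\rho\ip{g_1^k}{u^k}$. For $i=2$, the mean is at most $-H\phi$. For $i=3$, it is at most $-2A\delta_k$. Both bounds suffice. For $i=1$, use $\rho\le1/2$ if $m=2$, and Lemma \ref{L-geo}(ii) with \eqref{Arho} if $m=3$.

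For $k=0$, we have $\lambda(x^0,u^0)=-D_0\|u^0\|^2$ and $\pi_1=o(1)$, which gives \eqref{W2}. Condition \eqref{W1} is an equality for $i\ne2$. For $i=2$, the mean slope is at most $-\ell_0/2+o(K)$.
\end{proof}

\section{Lower bounds}
We now show that the data of Sect.~4 come from smooth functions. For $0\le j,k\le N$, let
$$B_i(j,k):=f_i^j-f_i^k-\ip{g_i^k}{x^j-x^k}.$$
In view of Lemma \ref{L-int}, we aim at the inequality
\begin{equation}\label{goal}
B_i(j,k)\ge c\|g_i^j-g_i^k\|^2,
\end{equation}
with $c>0$ depending only on $\rho$ and $\sigma$.

\begin{lemma}\label{L-near}
There is $c_0=c_0(\rho,\sigma)>0$ such that \eqref{goal} holds for all $i$ whenever $j,k\ge1$ and $|s_j-s_k|\le c_0$.
\end{lemma}
\begin{proof}
We treat both orders of a pair $k<j$. By \eqref{trap},
\begin{equation}\label{Bsum}
\begin{aligned}
B_i(j,k)&=\sum_{a=k}^{j-1}\ell_a\ip{\tfrac12(g_i^a+g_i^{a+1})-g_i^k}{u^a},\\
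B_i(k,j)&=\sum_{a=k}^{j-1}\ell_a\ip{g_i^j-\tfrac12(g_i^a+g_i^{a+1})}{u^a}.
\end{aligned}
\end{equation}

Let first $i\ne2$, and put $y^b:=g_i^{b+1}-g_i^b$. By Lemma \ref{L-geo}(iii) and \eqref{g3}, $\ip{y^b}{u^b}\ge\delta_b/2$. By \eqref{wdiff}, $|w_{b+1}-w_b|=O(\Lambda^2\ell\delta_b)$. Recall that $|w_b|\le2\ell/K$ and $\Lambda^2\ell^2\le K$, and that $g_3^b=4Ag_1^b+O(\delta_b)$. Lemma \ref{L-geo}(i) then shows that the first block of $y^b$ is $O(\delta_b)$ and that its last coordinate is $O(\Lambda^2\ell\delta_b)$. Since $\zeta_a=O(\phi\ell/K)$ for every $a$,
$$\ip{y^b}{u^a-u^b}=O(|s_a-s_b|+\phi)\,\delta_b.$$
So we can fix $c_0\le1/8$ such that $\ip{y^b}{u^a}\ge\delta_b/4$ whenever $|s_a-s_b|\le c_0$. Expand \eqref{Bsum} in terms of the $y^b$ and use \eqref{seq}. Both quantities in \eqref{Bsum} are then at least $\frac18(\sum_{a=k}^{j-1}\delta_a)^2$. Keeping only the terms with $a=b$, we see that both are also at least
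$$\frac18\sum_{a=k}^{j-1}\ell_a\delta_a\ge\frac{|\chi_j-\chi_k|}{32\Gamma}\ge\frac{|\chi_j-\chi_k|^2}{32\Gamma^2}.$$
On the other hand, Lemma \ref{L-geo}(i) and \eqref{wdiff} give
$$\|g_i^j-g_i^k\|=O\Big(\sum_{a=k}^{j-1}\delta_a+\frac{|\chi_j-\chi_k|}\Gamma\Big).$$
This proves \eqref{goal} for $i\ne2$.

Now let $i=2$, $k\le a<j$, $a'\in\{a,a+1\}$ and $b\in\{k,j\}$. Then
$$\ip{g_2^{a'}-g_2^b}{u^a}=(H+\chi_b)\ip{Y(t_{a'})-Y(t_b)}{T(s_a)}+(\chi_{a'}-\chi_b)\ip{Y(t_{a'})}{T(s_a)}.$$
For $t$ between $t_{a'}$ and $t_b$, we have $|t-s_a|\le1/4$, and so $\ip{Y'(t)}{T(s_a)}\ge3/4$ by \eqref{curve}. By \eqref{seq} and \eqref{ts}, the last term has absolute value at most
$$(16R\phi/\ell)|t_{a'}-t_b|=O(\Lambda^2)|t_{a'}-t_b|=o(H)|t_{a'}-t_b|.$$
Hence the whole expression is $t_{a'}-t_b$ times a number not less than $H/2$. Since $\ell_a=R(t_{a+1}-t_a)$, both quantities in \eqref{Bsum} are at least $HR(t_j-t_k)^2/4$. Finally,
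$$\|g_2^j-g_2^k\|\le(4H+4R/\ell)(t_j-t_k)=O(\sqrt{HK})(t_j-t_k),$$
and \eqref{goal} follows.
\end{proof}

A pair of distinct indices that is not covered by Lemma \ref{L-near} is called \emph{distant}.

\begin{lemma}\label{L-far}
The constants $c_*$ and $C_*$ can be chosen, depending only on $\rho$ and $\sigma$, so that the following statements hold for every distant pair:
\begin{enumerate}
\item[\rm(i)] \eqref{goal} holds for $i=2$;
\item[\rm(ii)] $B_i(j,k)\ge-\frac14\|x^j-x^k\|^2$ and $\|g_i^j-g_i^k\|\le\|x^j-x^k\|$ for $i\ne2$;
\item[\rm(iii)] \eqref{goal} holds for $i\ne2$ if $\Gamma\le K^2\Lambda$.
\end{enumerate}
\end{lemma}
\begin{proof}
Note that $s_N\le N\le K^4$. By Lemma \ref{L-freq}, \eqref{curve} and \eqref{pos}, there is $c_1\in(0,1/2]$ such that
\begin{equation}\label{slack}
\ip{Y(s_k)}{\hat x^k-\hat x^j}\ge2c_1K\qquad\text{for all distant }j,k\ge1.
\end{equation}

(i) Put $\hat f^k:=f_2^k+\Gamma z_k$. For $j,k\ge1$, we have $B_2(j,k)=\hat f^j-\hat f^k+\ip{\hat g^k}{\hat x^k-\hat x^j}$. The increments of $\hat f^k$ are at most $8H\phi\ell_k$ in absolute value, and they cancel over each period by \eqref{bal}. Thus $|\hat f^j-\hat f^k|=O(HK\phi^2)$. Since $Y(t_k)=Y(s_k)+O(\phi)$, \eqref{slack} gives $B_2(j,k)\ge c_1HK$. This suffices, because $\|g_2^j-g_2^k\|^2\le16H^2\le16HK$.

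For pairs containing the index $0$, we use the identities
\begin{align*}
B_2(j,0)&=B_2(j,1)+B_2(1,0)+\ip{g_2^1-g_2^0}{x^j-x^1},\\
B_2(0,j)&=B_2(1,j)+B_2(0,1)+\ip{g_2^1-g_2^j}{x^0-x^1}.
\end{align*}
In each line, the first term on the right is already known to be nonnegative. The second equals $\frac12\ell_0\ip{g_2^1-g_2^0}{u^0}\ge\ell_0^2/3$, and the third is $O(K\ell_0)$. For large $C_*$, both left sides are therefore at least $\ell_0^2/4$. As $\|g_2^j-g_2^0\|=O(\ell_0)$, this proves (i).

(ii) and (iii). Let $i\ne2$ and $\Sigma:=\max_{1\le j,k\le N}|f_i^j-f_i^k|$. The slopes in \eqref{trap} are $O(\delta_k)$ for $k\ge1$. By \eqref{par} and \eqref{phi},
\begin{equation}\label{Sigma}
\begin{aligned}
\Sigma&=O\Big(\sum_{k=1}^N\ell_k\delta_k\Big)=O\Big(\Big(\frac NP+1\Big)\Big(\theta\phi+\frac q\Gamma\Big)+\frac\ell K\Big)\\
&=O\Big(c_*\max\Big\{K,\frac\Gamma{K\Lambda}\Big\}\Big)+o(K).
\end{aligned}
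\end{equation}
We claim that every distant pair satisfies
\begin{equation}\label{far}
B_i(j,k)\ge c_1K-\Sigma,\qquad\|x^j-x^k\|\ge2c_1K.
\end{equation}
For $j,k\ge1$, this follows from \eqref{slack} and \eqref{pos}, because $g_i^k$ equals $(Y(s_k),0)$ or $4A(Y(s_k),0)$ up to $O(\phi)$. For pairs containing $0$, the definitions and the bound $\|g_i^j\|\|u^0\|\le5A$, $j\ge1$, give
$$B_i(j,0)\ge(1-\rho)D_0\ell_0-O(K)-\Sigma,\qquad B_i(0,j)\ge10A\ell_0-5A\ell_0-O(K)-\Sigma.$$
Also $\|x^j-x^0\|\ge\ell_0-O(K)$. So \eqref{far} holds when $C_*$ is large.

By \eqref{Sigma} and $\Gamma\le K^3\Lambda$, we can fix $c_*$ so small that $\Sigma\le c_1^2K^2$ in all cases and $\Sigma\le c_1K/2$ when $\Gamma\le K^2\Lambda$. Since $\|g_i^k\|=O(1)$ for all $k\ge0$, both (ii) and (iii) follow from \eqref{far}.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{T-low}
Let $0<\rho<\sigma<1$ and $\mu\ge0$. Let $m=3$, or let $m=2$ and $\rho\le1/2<\sigma$. Take $E=\R^m_+$, $V$ the canonical basis and $\xi=[1,\dots,1]^T$. There are $c,C,K_0>0$, depending only on $\rho$ and $\sigma$, such that the following statements hold whenever $K=LM/\eps\ge K_0$.
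\begin{enumerate}
\item[\rm(i)] Some problem with $n\le C\ln K$ satisfies $(H_1)$--$(H_3)$ and admits an $\eps$-run of TT-PRP of length at least $cK^4/\ln K$.
\item[\rm(ii)] For every $\gamma\ge LM$, some problem with $n\le C\ln K$ satisfies $(H_1)$--$(H_4)$ and admits an $\eps$-run of TT-PRP of length at least
$$c\min\Big\{\frac{\Gamma K}{\ln^2K},\ \frac{K^3}{\ln K}\Big\},\qquad\text{where }\Gamma=\gamma/\eps.$$
\end{enumerate}
\end{theorem}
\begin{proof}
Consider first the data of Sect.~4 with free parameters $K$ and $\Gamma$. If $\Gamma\le K^2\Lambda$, then \eqref{goal} holds for all pairs by Lemmas \ref{L-near} and \ref{L-far}. Lemma \ref{L-int} provides convex interpolants $\Phi_i$ with $O(1)$-Lipschitz gradients.

If $\Gamma>K^2\Lambda$, the same argument applies to $i=2$. For $i\ne2$, consider the triples
$$\big(x^k,\ g_i^k+x^k,\ f_i^k+\tfrac12\|x^k\|^2\big).$$
This change adds $\frac12\|x^j-x^k\|^2$ to $B_i(j,k)$. By Lemmas \ref{L-near} and \ref{L-far}(ii), the new triples satisfy the condition of Lemma \ref{L-int} with a constant $O(1)$. Let $\Phi_i$ be their interpolant minus $\frac12\|x\|^2$.

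In both cases, add $\mathrm{dist}(x,\mathcal B)^2$ to $\Phi_1$, where $\mathcal B$ is a ball of radius $O(K)$ about the origin that contains all the $x^k$. This term is convex, has a $2$-Lipschitz gradient and leaves the data unchanged. Now
$$\Phi_1(x)-\Phi_1(x^0)\ge\mathrm{dist}(x,\mathcal B)^2-\|g_1^0\|\|x-x^0\|-\tfrac12\|x-x^0\|^2.$$
Thus $\|x\|=O(K)$ on $\Delta$, and there $\|J\Phi(x)\|\le\|J\Phi(x^1)\|+O(K)=O(\Gamma)$. So for some $C_1=C_1(\rho,\sigma)$, the hypotheses hold with Lipschitz constant $C_1$, radius $C_1K$ and Jacobian bound $C_1^2\Gamma$. By Lemma \ref{L-run}, there is a $1$-run of length $\lfloor c_*\Gamma K/\ln^2K\rfloor$.

Now let $K$ and $\Gamma$ be as in the statement, and use the construction with parameters $K':=K/C_1^2$ and $\Gamma'$. Take $\Gamma':=K'^3\ln K'$ for (i), and $\Gamma':=\min\{\Gamma/C_1^2,K'^2\ln K'\}$ for (ii). In both cases $\Gamma'\ge K'$. The scaling described in Sect.~2 completes the proof.
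\end{proof}

Part (i), and part (ii) with $\Gamma\ge K^2\ln K$, match Theorem \ref{T-up}(iii) up to a constant factor. For $K\le\Gamma\le K^2\ln K$, part (ii) matches Theorem \ref{T-up}(iv) up to a factor $\ln^2K$.

\begin{remark}
The slow convergence also shows in the objective values. Take $\Gamma=K^2\Lambda$ in the construction. By \eqref{W1}, each central step decreases every objective by at least $\rho\theta^2$. The number of central steps in the second half of the run has order $N/\Lambda$, and $N\theta^2/\Lambda\asymp K$. After scaling, this convex problem therefore has $\Psi(x^k)\ge c\,\eps M$ for all $k\le N/2$, where $N\asymp K^3/\ln K$.
\end{remark}

\section{Final remarks and future directions}
Under $(H_1)$--$(H_3)$, the convergence theorem of \cite{Lin} can be strengthened to the bound $O(K^4/\ln K)$, and to $O(K^3/\ln K)$ on convex problems. No smaller order in $K$ is valid for all problems and all admissible steps, whatever the line search parameters are. A standard safeguard removes the loss. If the method restarts whenever $\|d^k\|/\|\vartheta^k\|$ exceeds a fixed constant, then Lemma \ref{L-basic} gives the steepest descent bound $O(Q)$.

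The examples depend on $\eps$, their dimension grows like $\ln K$, and their step sizes are chosen adversarially among those that the algorithm permits. They therefore do not contradict the experiments of \cite{Lin}. For a fixed convex problem, Theorem \ref{T-up}(iv) gives $O(\eps^{-2})$ as $\eps\to0$.

We have not determined the worst case in a fixed dimension, or for two objectives outside the range $\rho\le1/2<\sigma$. It would also be of interest to close the logarithmic gap in the dependence on $\gamma$ and to decide whether the convex bound for PRP+ is attained.

\begin{thebibliography}{99}
\bibitem{Chak} G.D. Chakerian, An inequality for closed space curves, Pacific J. Math. 12, 53--57 (1962).
\bibitem{Cha} R. Chan-Renous-Legoubin, C.W. Royer, A nonlinear conjugate gradient method with complexity guarantees and its application to nonconvex regression, EURO J. Comput. Optim. 10, 100044 (2022).
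\bibitem{Das} S. Das Gupta, R.M. Freund, X.A. Sun, A. Taylor, Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses, arXiv:2301.01530.
\bibitem{Fli} J. Fliege, A.I.F. Vaz, L.N. Vicente, Complexity of gradient descent for multiobjective optimization, Optim. Methods Softw. 34, 949--959 (2019).
\bibitem{Gil} J.C. Gilbert, J. Nocedal, Global convergence properties of conjugate gradient methods for optimization, SIAM J. Optim. 2, 21--42 (1992).
\bibitem{Dru} L.M. Gra\~na Drummond, B.F. Svaiter, A steepest descent method for vector optimization, J. Comput. Appl. Math. 175, 395--414 (2005).
\bibitem{Hag} W.W. Hager, H. Zhang, A new conjugate gradient method with guaranteed descent and an efficient line search, SIAM J. Optim. 16, 170--192 (2005).
\bibitem{Lin} G. Lin, S. Du, A three-term Polak-Ribi\`ere-Polyak conjugate gradient method for vector optimization, arXiv:2505.08408.
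\bibitem{Liu} K. Liu, J. Chen, Y. Lv, S. Song, J.-C. Yao, A Barzilai-Borwein conjugate gradient method for multiobjective optimization on Riemannian manifolds, arXiv:2612.45868.
\bibitem{Luc} L.R. Lucambio P\'erez, L.F. Prudente, Nonlinear conjugate gradient methods for vector optimization, SIAM J. Optim. 28, 2690--2720 (2018).
\bibitem{Luc2} L.R. Lucambio P\'erez, L.F. Prudente, On the Fletcher-Reeves and Dai-Yuan conjugate gradient methods for vector optimization, arXiv:2611.37617.
\bibitem{Pow} M.J.D. Powell, Nonconvex minimization calculations and the conjugate gradient method, Lecture Notes in Math. 1066, 122--141, Springer (1984).
\bibitem{Sam} P.R. Sampaio, Complexity bounds for smooth multiobjective optimization, arXiv:2509.13550.
\bibitem{Tan} H. Tanabe, E.H. Fukuda, N. Yamashita, New merit functions for multiobjective optimization and their properties, Optimization 73 (2024).
\bibitem{Tay} A.B. Taylor, J.M. Hendrickx, F. Glineur, Smooth strongly convex interpolation and exact worst-case performance of first-order methods, Math. Program. 161, 307--345 (2017).
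\bibitem{Zha} L. Zhang, W. Zhou, D.-H. Li, A descent modified Polak-Ribi\`ere-Polyak conjugate gradient method and its global convergence, IMA J. Numer. Anal. 26, 629--640 (2006).
\end{thebibliography}
\end{document}
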